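# Global Convergence and Exact Recovery of the EM Algorithm for Mixed Linear Regression with Symmetric Log-Concave Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Hashemi proved a finite-sample global convergence theorem for the EM algorithm in noiseless two-component mixed linear regression with standard Gaussian covariates. We extend it to all symmetric log-concave covariates with unknown covariance. With a fresh batch of $n\gtrsim d\log^5 d$ samples per iteration, standard EM recovers the regression vector exactly, from every nonzero initialization, in $O(\log^4 n\,\log(1/\delta))$ iterations with probability $1-\delta$. The constants depend only on how far certain planar marginals are from a square. For every covariate distribution, this distance is positive for all but countably many directions of the regression vector. The proof rests on a sharp inequality for planar convex bodies, which shows that the population loss has no spurious local minimizer, and on a transport coupling of two EM runs. Examples show that neither log-concavity nor the exclusion of the square can be dropped.

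## I. Introduction

In mixed linear regression, each response comes from one of several linear models, and the label is hidden. We study the noiseless symmetric two-component model (2MLR)
$$y=(-1)^{z+1}\langle x,\theta^*\rangle ,\qquad x\in\mathbb R^d,\quad d\ge2 .$$
The label $z\in\{1,2\}$ is independent of $x$ and has distribution $\pi^*$. Both $\pi^*$ and $\theta^*\ne0$ are unknown. We assume that $x$ has an even log-concave density $f$, which is also unknown.

### A. Motivation

The Expectation-Maximization (EM) algorithm never uses the law of $x$, but its global convergence theory does. Under rotation invariance, the population iterates stay in a plane and are governed by one angle, which gives the cycloid trajectory of [1]. For uniform or Laplace coordinates this reduction fails. The iterates leave the plane, and spurious fixed points have no explicit description. The same difficulty arises in real phase retrieval, where noiseless EM is the alternating minimization algorithm.

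### B. Problem Setup and EM Updates

In the noiseless limit, the standard EM updates of [1] are
$$M_n(\theta)=\hat\Sigma^{-1}\frac1n\sum_{i=1}^n|y_i|\operatorname{sgn}\langle x_i,\theta\rangle\,x_i,\qquad N_n(\theta)=\frac1n\sum_{i=1}^n\operatorname{sgn}\big(y_i\langle x_i,\theta\rangle\big),$$
where $\hat\Sigma=\frac1n\sum_i x_ix_i^\top$. The algorithm sets $\theta^{j+1}=M_n(\theta^j)$ and $\pi^{j+1}(1)-\pi^{j+1}(2)=N_n(\theta^j)$.

Each iteration uses a fresh batch of $n$ samples. We read the finite-sample theorem of [1] in the same way, since its proof applies bounds for a fixed $\theta$ at every iteration.

The updates are equivariant under invertible linear maps of $x$ and rescaling of $y$. We may therefore assume throughout that
$$\mathbb E\,xx^\top=I,\qquad \|\theta^*\|=1 .$$
The algorithm does not need to know this normalization.

### C. Related Works

For Gaussian covariates, local convergence of EM was proved in [2], global convergence in [3], and minimax rates in [4]. Exact recovery after spectral initialization appears in [5]. Chandrasekher, Pananjady and Thrampoulidis [6] give sharp guarantees for randomly initialized alternating minimization with fresh Gaussian batches of nearly linear size.

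The finite-sample theorem of Luo and Hashemi [1] takes $x\sim\mathcal N(0,I)$ and $n\gtrsim d\vee\log(1/\delta)$. It begins with "Easy EM", which omits $\hat\Sigma^{-1}$ and so relies on known covariance.

Beyond Gaussian covariates, local convergence is known under small-ball conditions [7] and in agnostic settings [8]. Global results cover stochastic gradient descent for single-index models with spherically symmetric or approximately Gaussian covariates [9], and a variant of EM for location mixtures of rotation-invariant log-concave densities [10]. We know of no earlier global result for 2MLR with general symmetric log-concave covariates, even at the population level.

Our proofs use Ball's convex bodies [11], the classical comparison of integrals by sign changes, and the second-derivative form of Prékopa's theorem [12], [13]. The idea of escaping a saddle by comparing two trajectories is due to Jin et al. [14].

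### D. Main Contributions

- **Population landscape.** For every even log-concave design, the loss has no spurious local minimizer. Every spurious fixed point is linearly unstable, except in one configuration modeled on the square (Theorem 4).
- **Coupling.** Although the E-step is discontinuous, EM updates from nearby points can be coupled so that their difference follows the population map (Proposition 8).
- **Non-asymptotic guarantees.** Away from the square, standard EM reaches $\pm\theta^*$ exactly from every nonzero start, using $d\,\mathrm{polylog}\,d$ samples in total (Theorem 10). No Easy EM phase or added noise is needed.

### E. Notations

Write $s=\langle x,\theta^*\rangle$, $t=\langle x,\theta\rangle$, and $\ell=\log n$. Let $\psi(\theta)\in[0,\pi/2]$ be the angle between $\theta$ and the line $\mathbb R\theta^*$. The population update and loss are
$$M(\theta)=\mathbb E\big[|s|\operatorname{sgn}(t)\,x\big],\qquad L(\theta)=\tfrac12\mathbb E(|s|-|t|)^2 .$$
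Let $\mu_\theta$ be the law of $x$ conditioned on $t>0$. By symmetry, it is also the law of $\operatorname{sgn}(t)x$. We write $W_2$ for the quadratic Wasserstein distance and $a_\pm=\max(\pm a,0)$. The letters $c,C$ denote positive universal constants.

### F. Organization

Sections II–IV give the structural, population and finite-sample results, which are proved in Appendices A–C. Section V contains two examples. Appendix D states the cited facts (F1)–(F7) and proves two helper lemmas.

## II. Properties of EM Update Rules

**Proposition 1 (Regularity and Descent).** For $\theta\ne0$ we have $\nabla L(\theta)=\theta-M(\theta)$ and $c_*\le\|M(\theta)\|\le1$, where $c_*>0$ is universal. The Jacobian is
$$DM(\theta)=\frac2{\|\theta\|}\int_{\theta^\perp}|s|\,xx^\top f\ \succeq\ 0 .\tag{1}$$
On $\mathcal A=\{c_*/2\le\|\theta\|\le2\}$, it is bounded and Lipschitz in operator norm, with universal constants. For every $\theta'$,
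$$L(\theta')\le L(\theta)-\tfrac12\|\theta-M(\theta)\|^2+\tfrac12\|\theta'-M(\theta)\|^2 .\tag{2}$$

For an even log-concave density $g$ on $\mathbb R^2$, Ball's body is
$$K(g)=\Big\{\omega:\ 4\int_0^\infty r^3g(r\omega)\,dr\ge1\Big\}.$$
It is convex by (F2). Polar coordinates give
$$\int H g=\int_{K(g)}H\quad\text{for every $H$ that is positively homogeneous of degree 2.}\tag{3}$$
The isotropic uniform distribution on a square has body $Q=(3/4)^{1/4}[-1,1]^2$.

For a unit vector $u\perp\theta^*$, let $f_u$ be the density of $(s,\langle x,u\rangle)$. Define the *distance from the square* by
$$\kappa=\inf_u\ \operatorname{area}\big(K(f_u)\,\triangle\,Q\big).$$

**Proposition 2 (The Square Is Exceptional).**

(a) For every $f$, we have $\kappa>0$ for all but countably many unit vectors $\theta^*$.

(b) If $f$ is rotation invariant, then $\kappa\ge c$.

(c) If $f(x)e^{\alpha\|x\|^2/2}$ is log-concave for some $\alpha>0$, then $\kappa\ge c(\alpha)>0$.

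(d) If $x$ has independent coordinates and $\|\theta^*\|_\infty\le c$, then $\kappa\ge c$.

*Remark.* The bounds (b)–(d) are independent of $d$. Before normalization, (b) covers all log-concave elliptical designs.

## III. Population Level Analysis

**Lemma 3 (Planar Inequality).** Let $K$ be an origin-symmetric convex body in the $(s,t)$-plane that meets the $s$-axis in $[-1,1]$. Integrating over $K^+=K\cap\{t\ge0\}$, put
$$b=\frac{\int st}{\int t^2},\qquad \beta=\frac{\int|s|t}{\int t^2},\qquad v=s-bt,\qquad V=\int v^2 .$$
If $\int|s|v=0$, then $2\beta V\le1$. Equality forces $K$ to be a rectangle with sides parallel to the axes.

**Theorem 4 (Instability of Spurious Fixed Points).** If $M(\theta)=\theta$ and $\theta\notin\{0,\pm\theta^*\}$, then $\lambda_{\max}(DM(\theta))\ge1$. The inequality is strict unless $\theta\perp\theta^*$ and $K(f_{\theta/\|\theta\|})=Q$. In all cases, $\pm\theta^*$ are the only local minimizers of $L$.

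*Remark.* The proof does not locate the fixed points. It tests $DM(\theta)$ on the component of $\theta^*$ orthogonal to $\theta$, which involves only a planar marginal.

**Proposition 5 (Dimension-Free Margin).** For $\kappa_0,\psi_0>0$ there is $\gamma=\gamma(\kappa_0,\psi_0)\in(0,c_*/4]$ with the following property. If $\kappa\ge\kappa_0$, $\psi(\theta)\ge\psi_0$ and $\|M(\theta)-\theta\|\le\gamma$, then $\lambda_{\max}(DM(\theta))\ge1+\gamma$.

## IV. Finite-Sample Level Analysis

Call a step from $\theta$ *$\epsilon$-good* if $\|\hat\Sigma-I\|\le\epsilon$ and $\|M_n(\theta)-M(\theta)\|\le\epsilon$.

**Proposition 6 (Statistical Error).** Let $\epsilon_n=C\sqrt{(d+\ell^2)\ell/n}$, and suppose $\epsilon_n\le1/2$. A step from any fixed $\theta\ne0$ is $\epsilon_n$-good with probability at least $1-n^{-10}$.

**Proposition 7 (Local Exact Recovery).** There are universal $\psi_0,\epsilon_0>0$ such that, if $\psi(\theta^0)\le\psi_0$, then
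$$\mathbb P\big(\text{the first $j+1$ steps are $\epsilon_0$-good and }\theta^{j+1}\ne\pm\theta^*\big)\le Cn2^{-j}.$$

We fix this $\psi_0$ from now on.

**Proposition 8 (Coupling of EM Updates).** Suppose $\epsilon_n\le1/2$, $\theta,\theta'\in\mathcal A$, and $\Delta=\|\theta-\theta'\|\ge n^{-6}$. Then $W_2(\mu_\theta,\mu_{\theta'})\le C\ell\Delta$. Moreover, the updates $\hat\theta$ from $\theta$ and $\hat\theta'$ from $\theta'$ can be coupled so that
$$\mathbb E\big[\|\hat\theta'-\hat\theta-M(\theta')+M(\theta)\|\,;\ \text{both steps are $\epsilon_n$-good}\big]\le C\sqrt\ell\,\epsilon_n\Delta .$$

*Remark.* Using the same batch for both updates gives an error of order $\sqrt{d\Delta/n}$, which is too large for small $\Delta$. Transporting one batch to the other makes the error linear in $\Delta$.

**Proposition 9 (Escape).** Let $\kappa\ge\kappa_0>0$ and take $\gamma$ from Proposition 5. Put
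$$\tau=1+\lceil7\ell/\log(1+\gamma)\rceil,\qquad \varrho=c_1/\tau,$$
where $c_1$ is a small universal constant. If $\ell^2\epsilon_n$ is small enough in terms of $\kappa_0$, then for every $\theta^0\neq0$ with $\psi(\theta^0)\ge\psi_0$,
$$\mathbb P\Big(\max_{j\le\tau}\|\theta^j-\theta^0\|>\varrho\Big)\ge\tfrac13 .$$

**Theorem 10 (Finite-Sample Level Convergence).** Let $x$ have an even log-concave density. Fix any $\theta^0\ne0$, any $\pi^0$, and $\delta\in(0,1/2)$. Assume one of the following.

(a) $\kappa\ge\kappa_0>0$ and, for a constant $C_0$ depending only on $\kappa_0$,
$$n\ge C_0\,d\log^5d,\qquad T\ge C_0\log^4n\,\log(1/\delta).$$

(b) $x$ is Gaussian, $n\ge C(d\vee\log(1/\delta))$, and $T\ge C\log(n/\delta)$.

Then, with probability at least $1-\delta$, standard EM satisfies
$$\theta^T=\pm\theta^*,\qquad \|\pi^{T+1}-\bar\pi^*\|_1\le C\sqrt{\frac{\pi^*_{\min}\log(1/\delta)}n}+\frac{C\log(1/\delta)}n .$$
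Here $\pi^*_{\min}$ is the smaller weight, and $\bar\pi^*$ is $\pi^*$, with its entries exchanged if $\theta^T=-\theta^*$.

*Remark.* Part (a) is the main result. By Proposition 2, it applies to every even log-concave design and all but countably many directions $\theta^*$. The dependence of $C_0$ on $\kappa_0$ comes from compactness and is not explicit.

Part (b) is close to [6]. It shows that nothing is lost in the setting of [1]: the batch size and iteration count are of no larger order than there, counting its initialization phase. Easy EM, known covariance and the condition on the initial angle are no longer needed.

## V. Examples

**The square must be excluded.** Let $x$ be uniform on $[-\sqrt3,\sqrt3]^2$ and $\theta^*=e_1$. For $|k|\le1$, direct integration gives
$$M\big((k,1)\big)=\tfrac34\big(k,\ 1-k^2/2\big).\tag{4}$$
An $\epsilon_n$-good step therefore changes the slope $k$ by at most $|k|^3+C\ell^{3/2}n^{-1/2}$. Starting from $\theta^0=e_2$, with high probability $|k|\le n^{-1/6}$ for $cn^{1/3}\ell^{-3/2}$ iterations. No polylogarithmic iteration bound holds.

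**Log-concavity cannot be dropped.** Let $\theta^*=e_1$, let $x_1$ be uniform on $[-1,1]$, and let $x_2$ be independent of $x_1$ with density $h(u)\propto1+\alpha|u|$ on $[-1,1]$. Population EM has a fixed point on the $e_2$-axis. By the computation giving (1), the nonzero eigenvalue of its Jacobian is
$$\frac{3h(0)\,\mathbb Ex_2^2}{\mathbb E|x_2|}=\frac{12+9\alpha}{12+14\alpha+4\alpha^2}.$$
This spurious fixed point is attracting for every $\alpha>0$, although the design tends to a log-concave one as $\alpha\to0$.

## VI. Conclusion

Global convergence of noiseless EM does not require rotation invariance. Symmetry and log-concavity suffice, and the square is the extremal case. We have not treated observation noise or reuse of samples, and we do not know whether the logarithmic factors in Theorem 10(a) can be removed.

## Appendix A: Properties of EM Update Rules

### Proof of Proposition 1

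The function $U(\theta)=\mathbb E|s||t|$ has gradient $M$. It satisfies $U(\theta')\ge\langle M(\theta),\theta'\rangle$, with equality at $\theta'=\theta$. Since $L=\frac12(1+\|\theta\|^2)-U$, the gradient formula and (2) follow. Isotropy gives $\|M\|\le1$. By (F1), $s$ and $t/\|\theta\|$ have bounded densities, so $\|M(\theta)\|\ge U(\theta)/\|\theta\|\ge c_*$.

Let $\theta_\alpha$ be a unit-speed great circle and let $\Phi$ be integrable. Polar coordinates in the plane of the circle give, in the sense of absolutely continuous functions,
$$\frac d{d\alpha}\int_{\langle x,\theta_\alpha\rangle>0}\Phi=\int_{\theta_\alpha^\perp}\Phi\,\langle x,\dot\theta_\alpha\rangle .\tag{5}$$
The map $M(\theta)=2\int_{t>0}|s|xf$ is homogeneous of degree zero. It therefore suffices to show that the right side of (1) is bounded and Lipschitz on the unit sphere.

Fix unit vectors $\theta,\theta',\zeta$. Take a subspace $E$ of dimension $m\le4$ containing them and $\theta^*$, and let $g$ be the marginal of $f$ on $E$. The quadratic form of (1) at $\zeta$ is
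$$2\int_{\{\omega\in E\cap\theta^\perp:\ \|\omega\|=1\}}|\langle\omega,\theta^*\rangle|\,\langle\omega,\zeta\rangle^2\,N_{g,m+2}(\omega)^{-(m+2)}\,d\omega .$$
By (F2), the integrand is bounded and Lipschitz on the unit sphere of $E$. The rotation taking $\theta$ to $\theta'$ moves each unit vector by at most $\|\theta-\theta'\|$. This proves both bounds. ∎

### Proof of Proposition 2

(a) If $\kappa=0$, compactness in (F2) gives $u$ with $K(f_u)=Q$. Let $E=\operatorname{span}(\theta^*,u)$ and $N=N_{f,d+2}$. For $\omega\in E\setminus\{0\}$,
$$\int_0^\infty r^3f_u(r\omega)\,dr=\int_{E^\perp}N(\omega+w)^{-(d+2)}\,dw .$$
The left side is not differentiable at $\omega=\theta^*\pm u$, the corner directions of $Q$. By dominated convergence, $N$ fails to be differentiable at $\omega+w$ for a set of $w$ of positive measure. By homogeneity, this failure occupies positive $(d-1)$-dimensional measure in each of the hyperplanes $(\theta^*\mp u)^\perp$.

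Distinct hyperplanes meet in null sets, so (F7) allows only countably many such hyperplanes. Each pair determines finitely many $\theta^*$.

(b) Every $K(f_u)$ is the same disc.

For (c) and (d), compactness reduces the claim to showing that no limit $g$ of the relevant planar marginals has $K(g)=Q$.

(c) The hypothesis passes to marginals and limits. Let $\chi\ge0$ be a smooth even bump supported near two points $\pm(c',0)$ interior to the support of $g$. For small $\varepsilon>0$, the function $ge^{-\varepsilon\chi}$ is log-concave. If $K(g)=Q$, its body keeps the corners of $Q$ but loses the midpoint of an edge. This contradicts (F2).

(d) Consider a sequence with $\eta=\|\theta^*\|_\infty\to0$. The set $\mathcal I=\{i:|u_i|>\sqrt\eta\}$ has at most $1/\eta$ elements. Hence $\sum_{\mathcal I}(\theta_i^*)^2\to0$ and $\sum_{i\notin \mathcal I}\theta^*_iu_i\to0$.

Apply the central limit theorem to the coordinates outside $\mathcal I$, whose third moments are uniformly bounded. Under $g$, the first coordinate is then standard normal and independent of the second. So $\int_0^\infty r^3g(ra,r)\,dr$ is strictly decreasing in $|a|$. If $K(g)=Q$, it would be constant for $|a|\le1$. ∎

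## Appendix B: Population Level Analysis

### Proof of Lemma 3

The statement is invariant under $s\mapsto-s$ and positive rescaling of $t$. Assume $b\ge0$. Since $|s|=s+2s_-$ and $\int sv=V$, the hypothesis says
$$V=2\int_{K^+}s_-(s_-+bt).\tag{6}$$
A supporting line at $(1,0)$ gives $a\in\mathbb R$ such that $w=s-at$ satisfies $|w|\le1$ on $K$.

**Step 1: reduction to a trapezoid.** For $h>0$ and $|k|\le1$, let
$$P=\{|w|\le1,\ 0\le t\le h(1+kw)\}.$$
Let $J$ be the set of values of $w/t$ at points of $K^+$ with $t=h(1+kw)>0$. Convexity shows that $J$ is an interval. Comparing the two sets along rays from the origin shows that $1_{K^+}-1_P$ is nonnegative where $w/t\in J$ and nonpositive elsewhere.

For each $k$, choose $h$ so that $\int_Pt^2=\int_{K^+}t^2$. If $J$ is empty, this forces $P=K^+$. For $k=1$, the top line passes through $(-1,0)\in K$, so a nonempty $J$ is a left half-line. Hence $\int_Pwt\ge\int_{K^+}wt$. For $k=-1$ the inequality is reversed. By continuity, some $k$ matches both $\int t^2$ and $\int wt$. Fix this $k$.

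For every convex $F$, we then have
$$\int_{K^+}t^2F(w/t)\le\int_Pt^2F(w/t).\tag{7}$$
If $J$ is bounded and nonempty, subtract from $F$ its secant through the endpoints of $J$, and use the sign pattern and the two matched moments. Otherwise the matched moments force $K^+=P$. For strictly convex $F$, equality in (7) also forces $K^+=P$.

Rescale $t$ so that $h=1$. Put
$$q=1+k^2,\qquad r=k/q\in[-\tfrac12,\tfrac12],\qquad p=k^2/q .$$
Then $\int_Pt^2=2q/3$, $\int_Pwt=2k/3$ and $\int_Pw^2=2/3$. Thus $b=a+r$, $v=w-rt$ and $\int_Pv^2=2/(3q)$. For $a\ge-r$, define
$$B(a)=\frac2q\int_P|s|t,\qquad R(a)=3\int_Ps_-(s_-+bt)=3\int_Pv_-(v+bt)_- .$$
Both functions are convex in $a$.

Each of $|s|t$, $v^2$ and $s_-(s_-+bt)$ has the form $t^2F(w/t)$ with $F$ convex. So (6) and (7) give
$$2\beta V\le B(a)\min\{R(a),1/q\}.\tag{8}$$

**Step 2: three evaluations.** At $a=0$, direct integration gives
$$B(0)=1-p/2,\qquad R(0)=(1-\tfrac38k^3)/q.\tag{9}$$

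At $a=-r$, put $\xi=t-kw$, so that $s=(w-k\xi)/q$. Split $\int_{-kw}^1d\xi$ into $\int_0^1+\int_{-kw}^0$. This gives
$$q\int_P|s|t=\Big(\frac12-\frac{k^2}4+\frac{k^4}{12}\Big)+\Big(\frac{k^2}4+\frac{k^4}{12}\Big),$$
$$q^2\int_Ps|s|=\Big(-k-\frac{k^3}6\Big)+\frac12\Big(k+k^3+\frac{k^5}3\Big).$$
Therefore
$$B(-r)=\frac{1+k^4/3}{q^2}\le1,\qquad R(-r)=\frac1q+\frac{k(1-k^2)(3+k^2)}{4q^2}.\tag{10}$$

For $a\ge1$, the set $P\cap\{s<0\}$ lies in the triangle $\{t\ge0,\ 0\le-s\le1-at\}$. Hence $\int_Ps_-^2\le1/(12a)$ and $\int_Ps_-t\le1/(24a^2)$. It follows that
$$B(a)\le\frac{4b}3+\frac1{6a^2},\qquad R(a)\le\frac1{4a}+\frac b{8a^2}.\tag{11}$$
In particular, $B(1)\le\frac32+\frac43r$ and $R(1)\le\frac38+\frac r8$.

**Step 3: four cases.**

*Case $a\ge1$.* Here $b\le3a/2$, so (11) gives $BR\le\frac{13}6\cdot\frac7{16}=\frac{91}{96}<1$.

*Case $k\le0$ and $-r\le a\le1$.* Write $a=(1-\sigma)(-r)+\sigma$. By (10), $R(-r)\le1/q\le1$. Convexity gives
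$$BR\le(1+\sigma/2)(1-5\sigma/8)\le1 .$$
Equality requires $\sigma=0$ and $q=1$, that is, $a=k=0$.

*Case $k>0$ and $-r\le a\le0$.* Convexity, (9) and (10) give $B\le1$. Hence $B/q<1$.

*Case $k>0$ and $0\le a\le1$.* Put $\bar a=1-a$. By convexity,
$$BR\le\Big[\bar a\big(1-\tfrac p2\big)+a\big(\tfrac32+\tfrac43r\big)\Big]\Big[\bar a(1-p)+a\big(\tfrac38+\tfrac r8\big)\Big].$$
Expand the product, using $r^2=p(1-p)\le p$, $r\le\frac12$ and $(a+\bar a)^2=1$. Then apply the AM–GM inequality to the first two terms:
$$\begin{aligned}1-BR&\ge\tfrac32r^2\bar a^2+\tfrac5{96}a^2+\big(\tfrac18-\tfrac{35}{24}r+\tfrac{27}{16}r^2\big)a\bar a\\&\ge\big(\tfrac18-\tfrac9{10}r+\tfrac{27}{16}r^2\big)a\bar a .\end{aligned}$$
The second line uses $\frac{35}{24}-\frac{\sqrt5}4<\frac9{10}$. The last quadratic is positive because $\frac{81}{100}<\frac{27}{32}$. At $a=0$ and $a=1$, the first lower bound is positive. So $BR<1$.

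By (8), $2\beta V\le1$. Equality requires $a=k=0$ and $V=\int_Pv^2$. Strict convexity in (7) then gives $K^+=P$, a rectangle. ∎

### Proof of Theorem 4

The point $\theta$ is not collinear with $\theta^*$, since otherwise $M(\theta)=\pm\theta^*$. Let $g$ be the density of $(s,t)$. Put $b=\mathbb E[st]/\mathbb Et^2$, $v=s-bt$ and $\zeta=\theta^*-b\theta$. Pairing $M(\theta)=\theta$ with $\theta$ and with $\zeta$ gives
$$\mathbb E|s||t|=\mathbb Et^2,\qquad \mathbb E[|s|\operatorname{sgn}(t)v]=0 .$$

Write $K(g)=\rho K$, where $K$ meets the $s$-axis in $[-1,1]$. By (3), $K$ satisfies the hypothesis of Lemma 3 with $\beta=1$, and $\|\zeta\|^2=\mathbb Ev^2=2\rho^4V$. By (1),
$$\langle\zeta,DM(\theta)\zeta\rangle=2\int_{\mathbb R}|s|^3g(s,0)\,ds=\rho^4 .$$
Hence $\lambda_{\max}(DM(\theta))\ge1/(2V)\ge1$.

If equality holds, $K$ is an axis-parallel rectangle. Then $b=0$, so $\theta\perp\theta^*$, and isotropy gives $K(f_{\theta/\|\theta\|})=Q$.

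It remains to consider local minimizers of $L$. The origin is not one, since $U(\theta)\ge c_*\|\theta\|$. Any other local minimizer is a fixed point with $\nabla^2L=I-DM\succeq0$. Apart from $\pm\theta^*$, this leaves only the equality case.

In that case, (3) shows that $L$ agrees on $\operatorname{span}(\theta^*,\theta)$ with the loss of the uniform square. By (4), its minimum on the ray through $(k,1)$ is
$$\frac12-\frac9{128}\,\frac{(2+k^2)^2}{1+k^2}.$$
This is smaller for $0<|k|\le1$ than for $k=0$, and the minimizing points tend to $\theta$ as $k\to0$. ∎

### Proof of Proposition 5

Suppose there are counterexamples, in arbitrary dimensions, with $\gamma\to0$. Identify each $\operatorname{span}(\theta^*,\theta)$ isometrically with $\mathbb R^2$, taking $\theta^*$ to $e_1$. The update for the planar marginal $g$ is the projection of $M(\theta)$ onto this plane. For a unit vector $\zeta\perp\theta$ in the plane,
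$$\langle\zeta,DM(\theta)\zeta\rangle=4\|\theta\|^{-1}|\langle\zeta,\theta^*\rangle|\,N_{g,4}(\zeta)^{-4}.$$

By (F2), we may pass to a subsequence along which $g$, $\theta$ and these quantities converge. The limit is a planar model with a fixed point satisfying $\|\theta\|\ge c_*$ and $\psi(\theta)\ge\psi_0$. Its Jacobian annihilates $\theta$, and its other eigenvalue is at most $1$. Theorem 4 gives $K(g)=Q$ in the limit, contradicting $\kappa\ge\kappa_0$. ∎

## Appendix C: Finite-Sample Level Analysis

Replacing each $x_i$ by $\operatorname{sgn}\langle x_i,\theta\rangle x_i$, we may write
$$M_n(\theta)=\hat\Sigma^{-1}\bar g,\qquad (\hat\Sigma,\bar g)=\frac1n\sum_i\phi(x_i),\qquad \phi(x)=(xx^\top,|s|x).\tag{12}$$
Here the $x_i$ are independent with law $\mu_\theta$, and $\mathbb E\phi(x_i)=(I,M(\theta))$.

### Proof of Proposition 6

The vectors $(x_i,|s_i|)$ have second-moment matrix at most $2I$. By (F4), their norms are all at most $C(\sqrt d+\ell)$ outside an event of probability $n^{-20}$. Truncation at this level changes the second moments by $O(n^{-5})$. The matrix Bernstein inequality [21] gives $\|\hat\Sigma-I\|+\|\bar g-M(\theta)\|\le\epsilon_n/2$ with the stated probability. Now use (12). ∎

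### Proof of Proposition 7

By symmetry, suppose $\theta$ makes angle $\psi\le\psi_0$ with $+\theta^*$. The event $\mathcal W=\{st<0\}$ is a planar double wedge of angle $\psi$. On it, $|s|$ is at most $\psi$ times the planar radius. By (F1),
$$\mathbb P(\mathcal W)\le C\psi,\qquad \mathbb E[s^2;\mathcal W]\le C\psi^3 .$$

The vectors $M(\theta)-\theta^*$ and $M_n(\theta)-\theta^*$ are the population and sample regression coefficients of $-2s1_{\mathcal W}$ on $x$. Thus $\|M(\theta)-\theta^*\|^2\le C\psi^3$, and on a good step
$$\|M_n(\theta)-\theta^*\|^2\le\frac8n\sum_is_i^21_{\mathcal W}(x_i).$$

Take $\psi_0$ small and $\epsilon_0=\psi_0/4$. The first bound shows that good steps preserve $\psi\le\psi_0$. The second shows that the next angle $\psi'$ satisfies $\mathbb E[\psi'^2;\text{good}]\le\psi^2/4$. Hence $\mathbb E[\psi(\theta^j);\text{first $j$ steps good}]\le2^{-j}$.

The next step returns $\theta^*$ unless a sample falls in $\mathcal W$. This has conditional probability at most $Cn\psi(\theta^j)$. ∎

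### Proof of Proposition 8

**The transport bound.** Let $E$ be a plane containing $\theta$ and $\theta'$. Let $\bar f$ be $f$ conditioned on $\|P_Ex\|\le C\ell$, with $C$ chosen so that the removed mass is at most $n^{-50}$. The corresponding half-space measures differ from $\mu_\theta,\mu_{\theta'}$ by at most $Cn^{-12}$ in $W_2$. This follows from a maximal coupling and $\mathbb E\|x\|^4\le Cd^2$.

Join the directions of $\theta$ and $\theta'$ by a unit-speed arc $\theta_\alpha$ in $E$, of length at most $C\Delta$. Put $t=\langle x,\theta_\alpha\rangle$, $\zeta=\langle x,\dot\theta_\alpha\rangle$, and $\bar\mu_\alpha=2\bar f1_{t>0}\,dx$. By (5) and (F5), it suffices to prove
$$\Big|\int_{t=0}\Phi\,\zeta\bar f\Big|\le C\ell\,\|\nabla\Phi\|_{L^2(\bar\mu_\alpha)},\qquad \Phi\in C_c^\infty .\tag{13}$$
Evenness gives $\int_{t=0}\zeta\bar f=0$, so we may subtract the $\bar\mu_\alpha$-mean from $\Phi$.

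Each of $g=\zeta_\pm\bar f$ is log-concave. By (F1), applied to marginals of $f$ of dimension at most three, it satisfies the hypotheses of Lemma D.1 with a universal $a$. Averaging that lemma over $t\in[0,a]$ gives
$$\Big|\int_{t=0}\Phi g\Big|\le C\int_{t>0}|\Phi|\,g+C\Big(\ell\int_{t>0}\|\nabla\Phi\|^2g\Big)^{1/2}.$$
By Cauchy–Schwarz and (F3), the first term is at most $C\sqrt\ell\,\|\nabla\Phi\|_{L^2(\bar\mu_\alpha)}$. In the second term, use $g\le C\ell\bar f$. This proves (13).

**The updates.** In (12), draw the pairs $(x_i,x_i')$ independently from an optimal coupling of $\mu_\theta$ and $\mu_{\theta'}$. Let $Z$ be the centered average of $\phi(x_i')-\phi(x_i)$.

Using the Frobenius norm on the matrix part, $\|\phi(x)-\phi(x')\|\le C(\|x\|+\|x'\|)\|x-x'\|$. So (F4) and the transport bound give
$$\mathbb E\|Z\|^2\le\frac Cn\big[(d+\ell^2)\ell^2\Delta^2+n^{-20}\big]\le C\ell\epsilon_n^2\Delta^2 .$$

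We also have the identity
$$\hat\Sigma(\hat\theta'-\hat\theta)=(\bar g'-\bar g)-(\hat\Sigma'-\hat\Sigma)\hat\theta'.$$
Since $\mathbb E(\hat\Sigma'-\hat\Sigma)=0$, on good steps the right side is within $3\|Z\|$ of $M(\theta')-M(\theta)$. Finally, $\|\hat\Sigma^{-1}-I\|\le2\epsilon_n$ and $\|M(\theta')-M(\theta)\|\le C\Delta$. The claim follows. ∎

### Proof of Proposition 9

The hypothesis lets us assume that $n$ is large in terms of $\kappa_0$. If $\|M(\theta^0)-\theta^0\|>\gamma$, an $\epsilon_n$-good first step already moves more than $\varrho$.

Otherwise, the ball $\mathcal B$ of radius $\varrho$ around $\theta^0$ lies in $\mathcal A$. By Proposition 5, $A=DM(\theta^0)$ has a unit eigenvector $e$ with eigenvalue $\lambda=\|A\|\ge1+\gamma$. Let $u$ be the direction of the component of $\theta^0$ orthogonal to $\theta^*$. Then $\langle u,\theta\rangle\ge c$ on $\mathcal B$.

Construct two EM chains $\theta^j,\tilde\theta^j$ from $\theta^0$, and put $D_j=\tilde\theta^j-\theta^j$. Couple the first step by Lemma D.2. With probability at least $1-C/n$,
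$$D_1=n^{-5}\langle u,\theta^1\rangle e .\tag{14}$$
At later steps, use Proposition 8 when it applies, and independent batches otherwise. Optimal couplings can be selected measurably [22, Cor. 5.22].

Let $\mathcal H_j$ be the event that $\theta^j,\tilde\theta^j\in\mathcal B$, that $\|D_j\|\ge n^{-6}$, and that both next steps are $\epsilon_n$-good. Set
$$\eta_j=\|D_{j+1}-AD_j\|/\|D_j\|\ \text{ on }\mathcal H_j,\qquad \eta_j=0\ \text{ otherwise}.$$
Propositions 1 and 8 give $\mathbb E\eta_j\le C(\varrho+\sqrt\ell\,\epsilon_n)$. For small $c_1$ and small $\ell^2\epsilon_n$, Markov's inequality gives $\sum_{1\le j<\tau}\eta_j\le1/10$ with probability at least $9/10$.

With probability at least $3/4$, this bound and (14) hold and all $2\tau$ steps are good. Suppose that, on this event, both chains stay in $\mathcal B$ through time $\tau$. Then $\|D_1\|\ge2n^{-6}$.

If $\mathcal H_1,\dots,\mathcal H_{j-1}$ hold, then $\|D_i\|\le\exp(1/10)\lambda^{i-1}\|D_1\|$ for $i\le j$. Therefore
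$$|\langle e,D_j\rangle|\ge\lambda^{j-1}\|D_1\|-\sum_{i<j}\lambda^{j-1-i}\eta_i\|D_i\|\ge\tfrac12\lambda^{j-1}\|D_1\|\ge\lambda^{j-1}n^{-6}.$$
For $j<\tau$, this shows that $\mathcal H_j$ holds too. By induction, $\|D_\tau\|\ge n>2\varrho$, a contradiction.

So at least one chain leaves $\mathcal B$ with probability at least $3/4$. The chains have the same law, so each leaves with probability at least $3/8$. ∎

### Proof of Theorem 10

**Part (a).** For large $C_0$, the condition on $n$ makes $\ell^2\epsilon_n$ as small as we need. Starting at $\theta^1$, consider $m=\lceil1400\tau/\varrho^2\rceil$ consecutive blocks of $\tau$ steps. Their total length satisfies $T_1=m\tau\le C(\kappa_0)\ell^4$, so we may assume $T_1\epsilon_n^2\le1$.

If the first $T_1+1$ steps are $\epsilon_n$-good, then $L(\theta^1)\le5/2$. Summing (2) and using $L\ge0$ gives
$$\sum_{j=1}^{T_1}\|\theta^{j+1}-\theta^j\|^2\le10+4T_1\epsilon_n^2\le14 .$$
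A block in which the chain moves more than $\varrho$ from its starting point contributes at least $\varrho^2/\tau$. The expected number of such blocks is thus at most $m/100+m(T_1+1)n^{-10}\le m/50$.

Let $p_0$ be the probability that $\psi(\theta^j)>\psi_0$ throughout. By Proposition 9 and the Markov property, the same expectation is at least $mp_0/3$. Hence $p_0\le3/50$.

By Propositions 6 and 7, from every nonzero start the chain reaches $\pm\theta^*$ within $T_1+C\ell$ steps with probability at least $1/2$. The iterates are almost surely nonzero, and $\pm\theta^*$ are absorbing. Applying this bound to $\lceil\log_2(2/\delta)\rceil$ consecutive periods gives failure probability at most $\delta/2$.

**Part (b).** Suppose $\psi(\theta)>\psi_0$ and, by symmetry, $\langle\theta,\theta^*\rangle\ge0$. Put $\varphi=\pi/2-\psi(\theta)$. By the cycloid formula of [1], $M(\theta)$ lies in $E=\operatorname{span}(\theta,\theta^*)$. Its components along and orthogonal to $\theta^*$ are
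$$M_\parallel=\tfrac2\pi(\varphi+\sin\varphi\cos\varphi),\qquad M_\perp=\tfrac2\pi\cos^2\varphi .$$
In particular, $M_\parallel\ge2M_\perp\tan\varphi$ and $M_\perp\ge c_2>0$.

Fix $\epsilon=\min(\epsilon_0,c_2/10)$. Sub-Gaussian covariance estimation [21], applied to $(x_i,|s_i|)$ in (12), shows that a step is $\epsilon$-good with probability at least $1-Ce^{-cn}$.

Let $\xi=\langle M_n(\theta)-M(\theta),\theta^*\rangle$. In the original sample, put $r_i=|s_i|\operatorname{sgn}(t_i)-\langle x_i,M(\theta)\rangle$, so that $\mathbb E\,r_ix_i=0$. We claim that
$$\mathbb E\Big[\Big(\xi-\frac1n\sum_is_ir_i\Big)^2;\ \text{good}\Big]\le\frac{Cd}{n^2}.\tag{15}$$

Let $Y\in\mathbb R^{n\times2}$ hold the $E$-coordinates of the samples. Let $\Pi$ project onto the span of the other $d-2$ columns. It is a uniformly random projection, independent of $(Y,r)$. By partitioned regression, the $E$-component of $M_n(\theta)-M(\theta)$ is
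$$\Gamma^{-1}Y^\top(I-\Pi)r/n,\qquad \Gamma=Y^\top(I-\Pi)Y/n .$$
On good steps, $\Gamma\succeq I/2$. Also $\mathbb E\|\Gamma-I\|^4\le C(d/n)^2$ and $\mathbb E\|Y^\top r\|^4\le Cn^2$. For unit vectors $v,w$, the variable $v^\top\Pi w$ has mean $\frac{d-2}n\langle v,w\rangle$ and variance at most $Cd/n^2$. Hence $\mathbb E\|Y^\top\Pi r\|^2\le Cd$. These bounds give (15).

For a large constant $A_0$, define $\Psi=\min\{1,A_0/(\sqrt n\tan\varphi)\}$. Then $\Psi\ge c/\sqrt n$ while $\psi>\psi_0$. Primes denote values after one step.

- Suppose $\Psi<1$. A good step with $|\xi|\le M_\parallel/10$ gives $\tan\varphi'\ge\frac32\tan\varphi$. By (15) and Chebyshev's inequality,
$$\mathbb E\Psi'\le\tfrac23\Psi+C\Psi^2/A_0^2+Ce^{-cn}\le\tfrac34\Psi .$$
- Suppose $\Psi=1$. The variance of $s_ir_i$ is bounded below, by continuity in $\psi\in[\psi_0,\pi/2]$. For large $n/d$, Berry–Esseen and (15) show that, with probability at least $c(A_0)>0$, the step is good and $\sqrt n\,\xi\ge2A_0$. Then $\tan\varphi'\ge\xi$, so $\Psi'\le1/2$.

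In both cases $\mathbb E\Psi'\le(1-c)\Psi$. The probability of avoiding $\{\psi\le\psi_0\}$ for $j$ steps is therefore at most $C\sqrt n(1-c)^j$. Proposition 7 now gives
$$\mathbb P(\theta^{2j+1}\ne\pm\theta^*)\le C\sqrt n(1-c)^j+Cn2^{-j}+C(j+1)e^{-cn}.$$
This is at most $\delta/2$ for $j=\lceil C\log(n/\delta)\rceil$, when $n/\log(1/\delta)$ is large enough.

**Mixing weights.** If $\theta^T=\pm\theta^*$, then $\pi^{T+1}$ is the vector of label frequencies in the next batch, exchanged when the sign is negative. Bernstein's inequality gives the stated bound with failure probability $\delta/2$. ∎

## Appendix D: Helper Lemmas Used in the Proofs

We use the following known facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa's theorem). An even isotropic log-concave density $g$ on $\mathbb R^m$ satisfies $g(v)\ge2^{-m}g(0)$ for $\|v\|\le1/9$. For $m\le4$, it also satisfies $c1_{\|v\|\le c}\le g(v)\le Ce^{-c\|v\|}$ [15, §5].

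**(F2)** If $g$ is even and log-concave with $0<\int g<\infty$, and $p\ge1$, then
$$N_{g,p}(\omega)=\Big(\int_0^\infty r^{p-1}g(r\omega)\,dr\Big)^{-1/p}$$
is a norm [11]. For isotropic densities with $m\le4$ and $p\le6$, (F1) makes these norms uniformly equivalent to the Euclidean norm, hence uniformly Lipschitz. Every sequence of such planar densities has a subsequence converging to another, pointwise off the boundary of the limiting support. By (F1), the moments converge and the norms converge uniformly on the circle.

**(F3)** A log-concave probability measure $\nu$ in dimension at most $d$ satisfies $\operatorname{Var}_\nu\Phi\le C\log d\,\|\operatorname{Cov}\nu\|\int\|\nabla\Phi\|^2d\nu$ [16]. The logarithm has recently been removed (see [17]), but we do not need this.

**(F4)** An isotropic log-concave vector satisfies $\mathbb P(\|x\|>C(\sqrt d+u))\le e^{-u}$ for $u\geq0$ [18].

**(F5)** Let $\nu_\alpha$ be a weakly continuous curve of probability measures with finite second moments. Suppose its distributional derivative obeys $|\dot\nu_\alpha(\Phi)|\le\Lambda\|\nabla\Phi\|_{L^2(\nu_\alpha)}$ for all $\Phi\in C_c^\infty$. Then the curve is $\Lambda$-Lipschitz in $W_2$. This is [19, Thm. 8.3.1], with the velocity field supplied by the Riesz representation theorem.

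**(F6)** Let $\nu\propto e^{-\mathcal V}$ with $\mathcal V$ smooth and convex, and let $\mathcal L=\Delta-\nabla\mathcal V\cdot\nabla$. Then $\{\mathcal Lu:u\in C_c^\infty\}$ is dense in the mean-zero subspace of $L^2(\nu)$ [20].

**(F7)** The set where a finite convex function on $\mathbb R^d$ is not differentiable has $\sigma$-finite $(d-1)$-dimensional Hausdorff measure [23].

**Lemma D.1 (Parallel Sections).** Let $g(t,w)$ be integrable and log-concave on $\mathbb R\times\mathbb R^{d-1}$. Put $G(t)=\int g(t,w)\,dw$ and $\nu_t=g(t,\cdot)/G(t)$. Suppose that for some $a>0$, all $|t|\le4a$ and all unit vectors $e$,
$$a\le G(t)\le1/a,\qquad \int\langle e,w\rangle^2g(t,w)\,dw\le1/a .$$
Then for $\Phi\in C_c^\infty$ and $0\le t_0\le a$,
$$|\nu_{t_0}(\Phi)-\nu_0(\Phi)|^2\le C(a)\log d\int_{0<t<a}\|\nabla\Phi\|^2g .$$

*Proof.* Convolution with a narrow Gaussian preserves the hypotheses on $[-3a,3a]$ up to a factor of two. Both sides converge as its variance tends to zero. So assume $g=e^{-\mathcal V}$, with $\mathcal V$ smooth and convex with bounded Hessian.

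The function $S=-\log G$ is convex and bounded on $[-3a,3a]$. Hence $G$ is Lipschitz on $[0,a]$ and $\int_0^aS''\le C(a)$.

Next we bound the speed of the barycenter $\bar w(t)=\nu_t(w)$. The function $h(u)=\log(1+\exp u)$ is positive, convex and log-concave, and $h(u)-h(-u)=u$. The functions
$$J_\pm(t)=\int h(\pm\langle e,w\rangle)g(t,w)\,dw$$
are log-concave by (F1). On $[-3a,3a]$, they are bounded above by the moment hypothesis and bounded away from zero by Jensen's inequality. So they are Lipschitz on $[0,a]$. Since $\langle e,\bar w\rangle=(J_+-J_-)/G$ for every unit $e$, we get $\|\bar w'\|\le C(a)$ there.

Fix $t$ and put $F=\partial_t\mathcal V-\nu_t(\partial_t\mathcal V)$. By (F6), choose $u_i$ with $\mathcal Lu_i\to F$ in $L^2(\nu_t)$, where $\mathcal L$ acts in $w$. Differentiation and integration by parts give
$$\frac d{dt}\nu_t(\Phi)=\lim_i\nu_t\big(\partial_t\Phi+\nabla_w\Phi\cdot\nabla u_i\big),\qquad \bar w'=\lim_i\nu_t(\nabla u_i).$$

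We have $S''=\nu_t(\partial_t^2\mathcal V)-\nu_t(F^2)$. Bochner's identity then gives the formula of [12], [13]:
$$S''+\nu_t\big((F-\mathcal Lu_i)^2\big)=\nu_t\big(\|\nabla^2u_i\|_{\rm HS}^2\big)+\nu_t\big(\langle(1,\nabla u_i),\nabla^2\mathcal V\,(1,\nabla u_i)\rangle\big).$$
The last term is nonnegative. Applying (F3) to each coordinate of $\nabla u_i$ yields
$$\limsup_i\nu_t(\|\nabla u_i\|^2)\le\|\bar w'\|^2+C(a)S''\log d .$$
Consequently,
$$\Big|\frac d{dt}\nu_t(\Phi)\Big|^2\le C(a)(1+S''\log d)\,\nu_t(\|\nabla\Phi\|^2).$$
Take square roots, integrate over $[0,t_0]$, and apply Cauchy–Schwarz. ∎

**Lemma D.2 (Initial Separation).** Let $n\ge d\vee9$, let $\theta\ne0$, and let $e,u$ be unit vectors with $u\perp\theta^*$. Put $H=I+n^{-5}eu^\top$. Two copies $\hat\theta,\tilde\theta$ of $M_n(\theta)$ can be coupled so that $\tilde\theta=H\hat\theta$ with probability at least $1-C/n$.

*Proof.* Let $a=n^{-3}$ and $x_i'=(1-a)^{-1}H^{-\top}x_i$, where $x_i\sim f$. Since $H\theta^*=\theta^*$, the responses are multiplied by $(1-a)^{-1}$.

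By the wedge bound in the proof of Proposition 7, the signs of $\langle x_i,\theta\rangle$ and $\langle x_i',\theta\rangle$ agree for all $i$ with probability at least $1-Cn^{-4}$. On this event, the update computed from $(x_i')$ is $H\hat\theta$.

The density of $x_i'$ at $x$ is $(1-a)^d(\det H)\,f((1-a)H^\top x)$. If $|\langle e,x\rangle|\le n$, then $(1-a)H^\top x=(1-a)x+av$ with $\|v\|\le1/9$. Log-concavity, (F1) and $f(0)=\max f$ give
$$f((1-a)H^\top x)\ge f(x)^{1-a}f(v)^a\ge2^{-ad}f(x).$$
Also $\mathbb P(|\langle e,x\rangle|>n)\le n^{-2}$. So the laws of $x_i'$ and $x_i$ differ by at most $Cn^{-2}$ in total variation. We can therefore couple $(x_i')$ with an independent-sample batch from $f$ that coincides with it with probability at least $1-C/n$. Let $\tilde\theta$ be the update from that batch. ∎
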